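\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}{d_{TV}}

\title{Sharp limits to robust objective Bayesian inference with proper scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper scoring rule, such as the Tsallis score, can replace the log-likelihood in order to make a posterior distribution robust. The associated reference prior is then determined by the Godambe information. We ask how much robustness can be guaranteed when the rule may be designed for the model at hand. Apart from one result on finite contamination, rules are assumed twice differentiable with nonsingular expected Hessian, and robustness is required at every parameter value.

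We give two answers. First, on a sample space of $m\geq4$ points, the smallest sensitivity in total variation that can be guaranteed for all smooth identifiable models is exactly $1/2+(\lfloor m^2/4\rfloor/(2m))^{1/2}$. The Tsallis score with $\gamma=2$ attains it, and is essentially the only model-independent rule to do so. The lower bound holds already in one-parameter models, where estimating functions reach the value one. Second, we construct a one-parameter model on the unit interval in which Huber's estimating function is uniformly robust and almost fully efficient, while no proper scoring rule has both a bounded standardized sensitivity and a reference prior bounded below by a positive multiple of the Jeffreys prior.
\end{abstract}

\section{Introduction}

Posterior distributions built from a loss function are a common remedy for the lack of robustness of likelihood-based inference; see, among others, Bissiri {\em et al.} (2016), Ghosh and Basu (2016) and Marusic {\em et al.} (2025). Giummol\`e {\em et al.} (2019) give an objective version of this approach. From a proper scoring rule they obtain a calibrated posterior, the SR-posterior, and a reference prior proportional to the square root of the determinant of the Godambe information. They use the Tsallis score for robustness, and show that its reference prior is the Jeffreys prior in location models and in scale models. It is natural to ask whether a better scoring rule would give more robustness, and whether robustness and the Jeffreys prior can be combined in every model.

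Conditions under which a given scoring rule has bounded influence are found in Basu {\em et al.} (1998) and Dawid {\em et al.} (2016). For unbiased estimating functions there is a complete optimality theory in the scalar case (Hampel {\em et al.}, 1986). The lower bounds that we know of do not separate these two classes for a scalar parameter. Those of He and Simpson (1993) grow with the number of parameters and apply to estimating functions as well, while that of Chen {\em et al.} (2020) concerns convex losses in regression. The closest work is Dimitriadis {\em et al.} (2022), who find an efficiency gap between losses and estimating functions for vector-valued functionals, because a vector field need not be a gradient. They also point out that this gap is absent in dimension one, where an oriented identification function integrates to a consistent loss (Osband, 1985, Steinwart {\em et al.}, 2014).

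This paper makes two contributions. The first is an exact minimax bound. We measure sensitivity by the factor by which a small perturbation of the data is amplified in the fitted distribution, both in total variation. In any one-parameter model there is an estimating function with factor one. We show that there are one-parameter models on $m\geq4$ points in which every smooth nondegenerate proper scoring rule has a factor of about $(m/8)^{1/2}$ or more at some parameter value. The Tsallis score with $\gamma=2$ matches the exact constant in every model, with any number of parameters. For finite models and a small fixed amount of contamination, the exact constant is twice as large.

The second contribution concerns the reference prior. We exhibit a one-parameter model in which robustness costs almost nothing to an estimating function, whereas every smooth nondegenerate proper scoring rule with bounded standardized sensitivity has efficiency arbitrarily close to zero somewhere. Hence the agreement with the Jeffreys prior, found for location and scale models, cannot be extended to all models by any such choice of robust rule.

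The obstruction comes from propriety, which compares every pair of parameter values and therefore links distant parts of a model that nearly intersects itself. Our models are built for this purpose and are far from the standard parametric families. The bounds describe what can be guaranteed in general, and the unfavourable parameter value depends on the rule.

Section 2 introduces the measures of sensitivity and relates them to the SR-posterior. Section 3 states the minimax bounds, and Section 4 the results on reference priors. The least favourable models are described in Section 5. Section 6 concludes, and proofs are collected in the Appendix.

\section{Scoring rules and sensitivity}

Let $\mathcal X=\{1,\dots,m\}$. We identify distributions with vectors, write $\delta_x$ for the point mass at $x$, and put $\tv(p,q)=\|p-q\|_1/2$ and $\osc f=\sup f-\inf f$. Let $V=\{v\in\mathbb R^m:\sum_xv_x=0\}$. We will often use the inequality
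\begin{equation}\label{dual}
|\ip fv|\leq\tfrac12\|v\|_1\osc f,\qquad v\in V.
\end{equation}
A {\em smooth model} is an injective, infinitely differentiable map $\theta\mapsto p_\theta$ into the strictly positive distributions, with nonsingular Fisher information $I(\theta)$. Its parameter space $\Theta$ is an interval or an open subset of $\mathbb R^d$. The matrix of derivatives of $p_\theta$ is denoted by $\dot p_\theta$.

A scoring rule $S(x;\theta)$ is proper if $E_\theta S(X;\theta')\geq E_\theta S(X;\theta)$ for all $\theta,\theta'\in\Theta$, and strictly proper if equality forces $\theta'=\theta$. The rule may depend on the model in any way, and need not be defined outside it. We call $S$ {\em regular} if it is proper, twice continuously differentiable in $\theta$, and
\[
K(\theta)=E_\theta\{\partial s(X;\theta)/\partial\theta^T\},\qquad s=\partial S/\partial\theta,
\]
is positive definite for all $\theta$. An example is the Tsallis score (Tsallis, 1988, Basu {\em et al.}, 1998)
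\[
S(x;\theta)=(\gamma-1)\sum_yp_\theta(y)^\gamma-\gamma p_\theta(x)^{\gamma-1},\qquad\gamma>1,
\]
which for $\gamma=2$ is the score of Brier (1950).

The influence function of the minimum score estimator $\tilde\theta$ is $\psi(x;\theta)=-K(\theta)^{-1}s(x;\theta)$, and the Godambe information is $G(\theta)=\{E_\theta(\psi\psi^T)\}^{-1}$; see Dawid {\em et al.} (2016). Moving a small mass $\varepsilon$ from $y$ to $x$ changes the fitted distribution by $\varepsilon\dot p_\theta\{\psi(x;\theta)-\psi(y;\theta)\}$, to first order. We therefore define the {\em total variation sensitivity}
\[
R_S(\theta)=\tfrac12\sup_{x,y}\big\|\dot p_\theta\{\psi(x;\theta)-\psi(y;\theta)\}\big\|_1 .
\]

For $d=1$ we also use the {\em standardized sensitivity} $B_S$, which is half the range of $\psi$ divided by its standard deviation. Thus
\begin{equation}\label{RB}
R_S=\tfrac12\|\dot p_\theta\|_1\osc\psi,\qquad B_S=\tfrac12G^{1/2}\osc\psi .
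\end{equation}
These are versions of the gross-error sensitivities of Hampel {\em et al.} (1986). They do not depend on the parametrization, and they make sense for any unbiased estimating function. Differentiating $E_\theta s=0$ gives $\ip\psi{\dot p_\theta}=1$, so that $R_S\geq1$ by (\ref{dual}). The value one is attained by the centred sign of the likelihood score. Writing $z_\theta=I^{-1/2}\partial\log p_\theta/\partial\theta$, we have $\|\dot p_\theta\|_1=I^{1/2}E_\theta|z_\theta|$, and so the efficiency satisfies
\begin{equation}\label{eff}
\frac GI=\frac{B_S^2}{R_S^2}\,(E_\theta|z_\theta|)^2\leq\frac{B_S^2}{R_S^2}.
\end{equation}

\subsection{Sensitivity of the SR-posterior distribution}

For a scalar parameter, the SR-posterior and the reference prior of Giummol\`e {\em et al.} (2019) are
\[
\pi_{SR}(\theta|x)\propto\pi(\theta)\exp\Big\{-\sum_{k=1}^nS(x_k;\theta^*)\Big\},\qquad \pi_G(\theta)\propto G(\theta)^{1/2},
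\]
where $\theta^*=\tilde\theta+C(\tilde\theta)(\theta-\tilde\theta)$ and $C=(G/K)^{1/2}$. The Jeffreys prior is $\pi_J\propto I^{1/2}$. The next result gives the Bayesian meaning of $B_S$.

\begin{proposition}\label{post}
Consider a smooth model on a compact interval $\Theta$, and a regular, strictly proper, infinitely differentiable rule. Let $\pi$ be a continuous positive density on a compact interval $\Theta_0\subset\Theta$ having $\theta_0$ as an interior point. Assume that $\theta_0+C(\theta_0)(\Theta_0-\theta_0)$ lies in the interior of $\Theta$. Let $x$ be a random sample from $p_{\theta_0}$, and obtain $x'$ by changing one observation from $i$ to $j$. Then, almost surely,
\[
n^{1/2}\,\tv\{\pi_{SR}(\cdot|x),\pi_{SR}(\cdot|x')\}\longrightarrow
\Big\{\frac{G(\theta_0)}{2\pi}\Big\}^{1/2}|\psi(j;\theta_0)-\psi(i;\theta_0)| .
\]
\end{proposition}

The condition on $\Theta_0$ only ensures that $\theta^*$ is a parameter value. The largest limit over $i$ and $j$ is $(2/\pi)^{1/2}B_S(\theta_0)$, and it is the same for all priors covered by the proposition.

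\section{Minimax sensitivity of proper scoring rules}

Let
\[
\Lambda_m=\frac12+\Big(\frac{\lfloor m^2/4\rfloor}{2m}\Big)^{1/2},
\]
so that $\Lambda_m=1/2+(m/8)^{1/2}$ when $m$ is even.

\begin{theorem}\label{main}
Let $m\geq4$.
\begin{itemize}
\item[(a)] In every smooth model on $m$ points, of any dimension, the Tsallis score with $\gamma=2$ satisfies $R_S(\theta)\leq\Lambda_m$ for all $\theta$.
\item[(b)] For every $\eta>0$ there is a smooth model on $m$ points, with probabilities that are polynomials in $\theta\in[0,1]$, in which every regular scoring rule satisfies
\[
\max_\theta R_S(\theta)>\Lambda_m-\eta .
\]
In this model the logarithmic score has $\max_\theta R_S(\theta)<\Lambda_m+\eta$.
\end{itemize}
\end{theorem}

See the Appendix for the proof. In short,
\[
\sup_{\text{smooth models}}\ \inf_{S\text{ regular}}\ \sup_\theta\ R_S(\theta)=\Lambda_m .
\]
In the model of part (b), the worst-case sensitivity of the likelihood is about $\Lambda_m$ times that of the sign of the likelihood score. Nevertheless, no regular scoring rule reduces it by more than $2\eta$, although the rule is chosen after the model.

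The usual scoring rules are defined for all distributions, without reference to a model. Among these the minimax rule is unique.

\begin{theorem}\label{unique}
Let $m\geq4$ and let $S$ be regular for the model of all strictly positive distributions on $m$ points. Suppose that its restriction to every smooth one-parameter model satisfies $R_S\leq\Lambda_m$ everywhere. Then $S$ is a positive multiple of the Tsallis score with $\gamma=2$, plus a function of $x$.
\end{theorem}

\subsection{Finite contamination}

A similar bound holds without derivatives. Given a closed set $\mathcal P$ of distributions and an arbitrary distribution $q$, call $p'\in\mathcal P$ a {\em fit} to $q$ if it minimizes $E_qS(X;p')$ over $\mathcal P$.

\begin{theorem}\label{finite}
Let $m\geq4$.
\begin{itemize}
\item[(a)] For the Tsallis score with $\gamma=2$, if $p\in\mathcal P$ and $\tv(p,q)\leq\varepsilon$, then every fit $p'$ to $q$ satisfies $\tv(p,p')\leq2\Lambda_m\varepsilon$.
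\item[(b)] For every $\eta>0$ and every $0<\varepsilon\leq\varepsilon_0(m,\eta)$ there is a finite set $\mathcal P$ with the following property. For each real-valued rule that is strictly proper on $\mathcal P$, there are $p\in\mathcal P$ and $q$ with $\tv(p,q)\leq\varepsilon$ such that every fit $p'$ to $q$ satisfies $\tv(p,p')>(2\Lambda_m-\eta)\varepsilon$.
\end{itemize}
\end{theorem}

On a finite set, a scoring rule posterior with a positive prior and a fixed positive learning rate concentrates on the fits, by the law of large numbers. Part (b) therefore applies to all such posteriors. By comparison, the minimum total variation distance estimator has error at most $2\varepsilon$ (Donoho and Liu, 1988).

\section{Reference priors obtained from robust scoring rules}

Our benchmark is now the estimating function of Huber (1964), that is $\chi_\theta-E_\theta\chi_\theta$ with
\[
\chi_\theta=\max\{-1,\min(z_\theta,1)\}.
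\]
Its efficiency is the squared correlation of $\chi_\theta$ and $z_\theta$.

To let $m$ increase within a single model, we also consider {\em histogram models}. These are families of densities on $[0,1)$, indexed by an interval, such that on every compact subinterval the densities are constant on the cells of one finite partition, and the cell probabilities form a smooth model. For a regular rule on such a model we further require $S$ and its first two derivatives to be dominated, locally in $\theta$, by a square integrable function of $x$. Formulae (\ref{RB}) and (\ref{eff}) are unchanged.

\begin{theorem}\label{prior}
Let $0<\eta\leq1/4$.
\begin{itemize}
\item[(a)] For every even $m>4/\eta$ there is a smooth model on $m$ points, indexed by a compact interval, in which every regular scoring rule satisfies, at some $\theta$,
\begin{equation}\label{trade}
\frac{G(\theta)}{I(\theta)}\leq\frac{9\,B_S(\theta)^2}{\eta m}.
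\end{equation}
\item[(b)] There is a histogram model in which every regular scoring rule with $\sup_\theta B_S(\theta)<\infty$ satisfies $\inf_\theta G(\theta)/I(\theta)=0$.
\end{itemize}
In both models, at every $\theta$, Huber's estimating function has efficiency at least $1-\eta$ and standardized sensitivity at most $(1-\eta^{1/2})^{-1}$.
\end{theorem}

The order $1/m$ in (\ref{trade}) is the right one. Indeed, the proof gives $E_\theta|z_\theta|\geq1-\eta/2$. By (\ref{eff}) and Theorem \ref{main}(a), the Tsallis score with $\gamma=2$ then has $G/I\geq(1-\eta/2)^2B_S^2/\Lambda_m^2$ everywhere in this model.

Since $\pi_G/\pi_J$ is proportional to $(G/I)^{1/2}$, we immediately obtain the following.

\begin{corollary}
Let $S$ be regular, with $B_S(\theta)\leq B<\infty$ for all $\theta$. In the model of part (a), if $\max(\pi_G/\pi_J)\leq D\min(\pi_G/\pi_J)$, then the efficiency is at most $9B^2D^2/(\eta m)$ at every $\theta$. In the model of part (b), $\inf_\theta\pi_G(\theta)/\pi_J(\theta)=0$; in particular, the reference prior is not the Jeffreys prior.
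\end{corollary}

There is no conflict with the correspondence between scalar losses and identification functions recalled in the Introduction. That correspondence requires the expected estimating function to have the correct sign over the whole parameter space. An estimating function can be used under the weaker condition that it behaves well near the true value, for instance in a one-step correction of a preliminary estimator. Our comparisons with estimating functions are meant in this local sense.

\section{Examples}

All the least favourable models come from one construction. For $v\in V\setminus\{0\}$ let
\[
\Lambda(v)=\frac{\|v\|_1\osc v}{2\|v\|_2^2}.
\]
This is the value of $R_S$ for the logarithmic score, when the model passes through the uniform distribution in the direction $v$. The next result forces a sensitivity of this size on all rules, while keeping the directions of the model in a prescribed set.

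\begin{proposition}\label{constr}
Let $m\geq4$, and let $U\subset V\setminus\{0\}$ be open, connected and invariant under permutations of the coordinates. Let $r\in U$ and $0<\Lambda_0<\sup_{v\in U}\Lambda(v)$. There are $L>2$ and a smooth injective curve $c:\mathbb R\to V$ such that
\begin{itemize}
\item[(i)] $c'(\theta)\in U$ for all $\theta$;
\item[(ii)] $c'(\theta)=r$ outside $[1,L-1]$;
\item[(iii)] whenever $p_\theta=p+hc(\theta)$, $\theta\in[0,L]$, with $h>0$, consists of strictly positive distributions, every regular rule for this model has $\max_\theta R_S(\theta)>\Lambda_0$.
\end{itemize}
There is also an injective polynomial curve on $[0,L]$ satisfying (i) and (iii).
\end{proposition}

The proof rests on a familiar consequence of propriety (see Savage, 1971). The vector $u(p_\theta)=-S(\cdot\,;\theta)$ is a {\em monotone} function of the distribution:
\begin{equation}\label{mono}
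\ip{u(p)-u(p')}{p-p'}\geq0 .
\end{equation}
Low sensitivity gives one more linear inequality for $u$ along each nearly straight arc of the model. We find finitely many arcs for which these inequalities are incompatible with (\ref{mono}), and join them into one curve.

The incompatibility is certified by a system of forces in equilibrium, a device borrowed from rigidity theory (see Connelly {\em et al.}, 2003). The forces are obtained by averaging over a group, as in Rudin (1962), and their weights come from the derivative identity for box splines (de Boor {\em et al.}, 1993).

\subsection{A model attaining the minimax bound}

Take a vector of signs with $\lfloor m/2\rfloor$ positive entries, positive at $x$ and negative at $y$. Let $b$ be its orthogonal projection on $V$, and put
\begin{equation}\label{ext}
a=\delta_x-\delta_y,\qquad t_*=\frac a{\|a\|_2}+\frac b{\|b\|_2}.
\end{equation}
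The Appendix shows that $\Lambda(t_*)=\Lambda_m$. The model of Theorem \ref{main} is obtained with $U=V\setminus\{0\}$, and it has many arcs with directions close to permutations of $t_*$. For instance, the bound is $10.5$ when $m=800$.

\subsection{A model with two influential outcomes}

For Theorem \ref{prior} we use the directions
\begin{equation}\label{spike}
t_H=(H,1,\dots,1,-1,\dots,-1,-H),\qquad 1\leq H\leq(\eta m)^{1/2}/2,
\end{equation}
with $m/2$ positive entries. When $H$ is large, two outcomes have a large likelihood score but carry a small share of the information. Huber's function clips them at little cost. The identity of the two outcomes changes along the model, and no proper scoring rule can reduce their influence to the same extent everywhere.

\section{Conclusions}

On a finite sample space, the worst-case total variation sensitivity of the Tsallis score with $\gamma=2$ cannot be improved by tailoring a regular scoring rule to the model. It exceeds that of the best estimating function by a factor of order $m^{1/2}$, even with one parameter. Moreover, a robust regular rule with a Jeffreys-like reference prior need not exist, even when an estimating function is both robust and nearly efficient.

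We have made no attempt to control the degree of the polynomial models or the size of $\varepsilon_0(m,\eta)$. The exact bound for a fixed dimension $d\geq2$, or under a restriction on the curvature of the model, remains to be determined.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{post}}

\begin{proof}
Let $f$ be the vector of relative frequencies, which tends to $p_{\theta_0}$ almost surely. By strict propriety, compactness and the implicit function theorem, $\tilde\theta$ is a smooth function of $f$ near $p_{\theta_0}$. Its derivative at $p_{\theta_0}$ in the direction $\nu=\delta_j-\delta_i$ is $\Delta=\psi(j;\theta_0)-\psi(i;\theta_0)$. The posterior is proportional to $\pi(\theta)e^{-n\Phi(f,\theta)}$, where
\[
\Phi(f,\theta)=\ip f{S(\cdot\,;\theta^*)-S(\cdot\,;\tilde\theta)}=\tfrac12A(f,\theta)(\theta-\tilde\theta)^2 .
\]
The function $A$ is continuous and $A(p_{\theta_0},\theta_0)=G$, where $G=G(\theta_0)$. By strict propriety, $A$ is bounded away from zero for $\theta\in\Theta_0$ and $f$ near $p_{\theta_0}$. By dominated convergence, the posterior law of $w=n^{1/2}(\theta-\tilde\theta)$ tends to $N(0,G^{-1})$, together with its absolute moments.

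The second posterior is the first one tilted by $e^{-D_n}$, with $D_n(\theta)=n\{\Phi(f+\nu/n,\theta)-\Phi(f,\theta)\}$. These functions converge in $C^2(\Theta_0)$. Differentiating the identity $(\partial\Phi/\partial\theta)(f,\tilde\theta(f))=0$ with respect to $f$ shows that $\beta_n=-D_n'(\tilde\theta)\to G\Delta$. Uniformly on $\Theta_0$, the ratio of the two posterior densities is therefore
\[
1+n^{-1/2}\beta_n(w-Ew)+O\{(1+w^2)/n\},
\]
where $E$ refers to the first posterior. Hence $n^{1/2}\tv\to\frac12G|\Delta|\{2/(\pi G)\}^{1/2}$, as claimed.
\end{proof}

\subsection*{Proof of Proposition \ref{constr}}

In what follows $g$ ranges over the permutations of the coordinates. If $t,\sigma\in V$ are orthogonal, then
\begin{equation}\label{avg}
\sum_g(g\sigma)(gt)^T=0 .
\end{equation}
Indeed, this matrix has equal diagonal entries and equal off-diagonal entries, while its trace and its row sums vanish.

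\begin{lemma}\label{forces}
Let $t,\sigma\in V$ be orthogonal. Assume that $t$ has rational coordinates and that the $2\,m!$ vectors $\pm g\sigma$ are distinct. For each $\zeta>0$ there are a finite nonempty set $E$ and, for $e\in E$, weights $w_e>0$, permutations $g_e$ and points $y_e^-,y_e^+\in V$, all distinct, such that $\|y_e^+-y_e^--g_et\|_1<\zeta$ and
\begin{equation}\label{cert}
\sum_{e\in E}w_e\ip{u(y_e^+)-u(y_e^-)}{g_e\sigma}\leq0
\end{equation}
for every monotone map $u$ from these points to $\mathbb R^m$.
\end{lemma}

\begin{proof}
Let $f_0\geq0$ be a smooth compactly supported function on $V$ with $f_0(0)>0$. Consider the commuting operators $A_g\phi(z)=\int_0^1\phi(z-\xi gt)\,d\xi$. Let $f$ be obtained by applying all of them to $f_0$, and $f_g$ by applying all except $A_g$. Each $f_g$ is nonnegative, compactly supported and positive at zero. Since $f=A_gf_g$,
\[
\ip{\nabla f(z)}{gt}=f_g(z)-f_g(z-gt).
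\]
Multiplying by $g\sigma$, summing over $g$ and using (\ref{avg}), we get
\begin{equation}\label{equil}
\sum_g\{f_g(z)-f_g(z-gt)\}\,g\sigma=0,\qquad z\in V.
\end{equation}

The additive group $\mathcal L$ generated by the vectors $gt$ is discrete, because $t$ is rational. Let $E$ be the finite set of pairs $e=(g,z)$ with $z\in\mathcal L$ and $f_g(z)>0$. We regard $e$ as an edge from $z$ to $z+gt$, and set $g_e=g$ and $w_e=f_g(z)$. Attach the force $-w_eg\sigma$ to its initial end and the force $w_eg\sigma$ to its final end. By (\ref{equil}), the forces $F_1,\dots,F_k$ at any vertex $z$ sum to zero. They are distinct, since the vectors $\pm g\sigma$ are distinct and have the same length.

Now separate the ends that meet at $z$, moving the one with force $F_i$ to $y_i=z-\tau F_i$. This defines
\[
y_e^-=z+\tau w_eg\sigma,\qquad y_e^+=z+gt-\tau w_eg\sigma,\qquad e=(g,z).
\]
For small $\tau>0$ all these points are distinct and $\|y_e^+-y_e^--g_et\|_1<\zeta$. Group the terms of (\ref{cert}) by vertex. As $\sum_iF_i=0$, the contribution of $z$ is
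\begin{align*}
\sum_i\ip{u(y_i)}{F_i}&=\frac1k\sum_{i<j}\ip{u(y_i)-u(y_j)}{F_i-F_j}\\
&=-\frac1{k\tau}\sum_{i<j}\ip{u(y_i)-u(y_j)}{y_i-y_j}\leq0 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{curve}
Let $m$, $U$ and $r$ be as in Proposition \ref{constr}. In Lemma \ref{forces}, suppose that $U$ contains every $v\in V$ with $\|v-t\|_1<\zeta$. Then there are a smooth injective curve $c$ satisfying (i) and (ii), and disjoint closed intervals $J_e\subset(1,L-1)$ of length one, such that on $J_e$ the curve runs from $y_e^-$ to $y_e^+$ with $\|c'-g_et\|_1<\zeta$.
\end{lemma}

\begin{proof}
We first show that any two points can be joined by a smooth arc with velocity in $U$, the velocity being equal to prescribed elements of $U$ near the two ends. Choose a basis of $V$ in $U$, and let $v_1,\dots,v_N$ be all permutations of its elements. The permutations of any vector in $V$ sum to zero, so every vector of $V$ is a nonnegative combination of the $v_i$. Since $U$ is open and connected, there is a smooth velocity path in $U$ with the prescribed ends that stays for some time at each $v_i$. The required displacement minus the integral of this path can be written as $\sum_i\xi_iv_i$ with $\xi_i\geq0$. It suffices to prolong the stay at $v_i$ by $\xi_i$.

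Choose an incoming and an outgoing ray with velocity $r$, disjoint from each other and from the points $y_e^\pm$. Use the arcs just described to join, in succession, the incoming ray, the segments from $y_e^-$ to $y_e^+$, each traversed in unit time, and the outgoing ray. The resulting curve $c_0$ has all the required properties, except possibly injectivity.

Self-intersections are removed by general position, as in Whitney (1936). Let $Z$ consist of $(-\infty,1]$, $[L-1,\infty)$ and the endpoints of the intervals $J_e$, so that $c_0$ is injective on $Z$. Let $\omega$ be a smooth real function with zero set $Z$, and put
\[
c(\theta)=c_0(\theta)+\omega(\theta)(\alpha+\theta\beta),\qquad\alpha,\beta\in V.
\]
The conditions on the velocity persist for small $\alpha$ and $\beta$. If $\theta\neq\theta'$ are not both in $Z$, then $\omega(\theta)-\omega(\theta')$ and $\theta\omega(\theta)-\theta'\omega(\theta')$ are not both zero. For such pairs, the solutions $(\theta,\theta',\alpha,\beta)$ of $c(\theta)=c(\theta')$ therefore form a manifold of dimension $2+2(m-1)-(m-1)=m+1$. Since $m\geq4$, this is less than $2(m-1)$, and the projection of the manifold on $V\times V$ is a null set. Any small $(\alpha,\beta)$ outside it gives an injective curve.
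\end{proof}

\begin{proof}[Completion of the proof]
Let $a=\delta_1-\delta_m$. For $t\in V$ with $\ip at\neq0$, define
\begin{equation}\label{sigma}
\lambda=\|t\|_2^2/\ip at,\qquad\sigma=t-\lambda a,
\end{equation}
so that $\ip\sigma t=0$. If $t=\xi a+v$ with $v$ orthogonal to $a$, then $\sigma=v-\|v\|_2^2a/(2\xi)$. Thus $t\mapsto\sigma$ is a homeomorphism of the dense open set $\{\xi\neq0,v\neq0\}$ onto itself. The vectors $\pm g\sigma$ are distinct unless $\sigma$ lies in one of finitely many proper subspaces of $V$. Hence the assumptions of Lemma \ref{forces} hold for a dense set of vectors $t$.

If the largest coordinate of $t$ is the first and the smallest is the last, then $\Lambda(t)=\|t\|_1/(2\lambda)$. By invariance and continuity, we can choose $t\in U$ in the above dense set, with $\lambda>0$, and $\zeta>0$ small enough for Lemma \ref{curve}, such that
\begin{equation}\label{margin}
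\frac{\|t\|_1-\zeta}{2\lambda+\zeta}>\Lambda_0 .
\end{equation}
Let $c$ be the curve of Lemma \ref{curve}, and let $S$ be regular for $p_\theta=p+hc(\theta)$. By (\ref{mono}), the map $u(c(\theta))=-S(\cdot\,;\theta)$ is monotone. Its derivative in $\theta$ is $K\psi$, so (\ref{cert}) becomes
\[
\sum_ew_e\int_{J_e}K(\theta)\ip{\psi(\cdot\,;\theta)}{g_e\sigma}\,d\theta\leq0 .
\]
As $K>0$, there are $e$ and $\theta\in J_e$ with $\ip\psi{g_e\sigma}\leq0$. Using $\ip\psi{c'}=1/h$ and (\ref{dual}), at this point
\[
0\geq\ip\psi{c'}+\ip\psi{g_et-c'}-\lambda\ip\psi{g_ea}\geq\frac1h-\Big(\frac\zeta2+\lambda\Big)\osc\psi .
\]
Therefore $R_S(\theta)=\frac12h\|c'\|_1\osc\psi\geq(\|t\|_1-\zeta)/(2\lambda+\zeta)>\Lambda_0$.

Finally, by Weierstrass approximation and Lagrange interpolation, $c$ can be approximated in $C^1[0,L]$ by polynomial curves that agree with it at the endpoints of all $J_e$. Injective immersions of a compact interval form an open set in $C^1$, and the conditions $c'\in U$ and $\|c'-g_et\|_1<\zeta$ on $J_e$ are also open. The same argument thus applies to a close enough approximation.
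\end{proof}

\subsection*{Proof of Theorem \ref{main}}

\begin{proof}
For $\gamma=2$ we have $\psi(x;\theta)=(\dot p_\theta^T\dot p_\theta)^{-1}\dot p_\theta^T(\delta_x-p_\theta)$. Hence $R_S$ is the maximum of $\|\Pi a\|_1/2$ over $a=\delta_x-\delta_y$, where $\Pi$ is the orthogonal projection on the column space of $\dot p_\theta$, a subspace of $V$. We can write $\|\Pi a\|_1=\ip{\Pi a}b$, with $b$ the projection on $V$ of a vector of signs. If $k$ of the signs are positive, then $\|b\|_2^2=4k(m-k)/m\leq4\lfloor m^2/4\rfloor/m$. Also, $\ip ab\leq2$. Since $2\Pi-\mathrm{Id}$ is an isometry,
\[
\ip{\Pi a}b=\tfrac12\ip ab+\tfrac12\ip{(2\Pi-\mathrm{Id})a}b\leq\tfrac12\{\ip ab+\|a\|_2\|b\|_2\}\leq2\Lambda_m .
\]
The first inequality is essentially that of Buzano (1974). This proves (a). Taking $\Pi$ of rank one also shows that $\Lambda(v)\leq\Lambda_m$ for all $v$.

Now let $a$, $b$ and $t_*$ be as in (\ref{ext}), and let $\rho$ be the cosine of the angle between $a$ and $b$. Then
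\begin{equation}\label{cos}
\begin{gathered}
\ip a{t_*}=\|a\|_2(1+\rho),\qquad\ip b{t_*}=\|b\|_2(1+\rho),\\
\|t_*\|_2^2=2(1+\rho),\qquad4\Lambda_m=\|a\|_2\|b\|_2(1+\rho).
\end{gathered}
\end{equation}
It follows that $\Lambda(t_*)\geq\ip a{t_*}\ip b{t_*}/(2\|t_*\|_2^2)=\Lambda_m$. We may assume $\eta<1$. Apply the polynomial version of Proposition \ref{constr} with $U=V\setminus\{0\}$, $\Lambda_0=\Lambda_m-\eta$, $p$ uniform and $h$ small, and rescale the parameter to $[0,1]$. This gives the lower bound in (b).

For the logarithmic score, with $v=\dot p_\theta$,
\[
R_S=\frac{\|v\|_1\osc(v/p_\theta)}{2\sum_xv_x^2/p_\theta(x)} .
\]
This expression is continuous in $(p_\theta,v)$, does not change when $v$ is rescaled, and equals $\Lambda(v)$ when $p_\theta$ is uniform. It is therefore less than $\Lambda_m+\eta$ for all $\theta$ once $h$ is small.
\end{proof}

\subsection*{Proof of Theorem \ref{unique}}

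\begin{proof}
Let $u(p)$ be the projection of $-S(\cdot\,;p)$ on $V$. Its derivative at $p$ is the symmetric positive definite operator $K$ on $V$ given by the expected Hessian. For a short segment through $p$ with direction $v$, the influence function at $p$ is $Kv/\ip v{Kv}$ plus a constant. For $a$ and $b$ as in (\ref{ext}), the assumption implies
\[
Q_{a,b}(v)=2\Lambda_m\ip v{Kv}-\ip bv\ip{Kv}a\geq0,\qquad v\in V.
\]
Define $\lambda$ and $\sigma$ from $t_*$ and $a$ by (\ref{sigma}). By (\ref{cos}), $\ip b{t_*}=2\Lambda_m\lambda$, and so
\[
Q_{ga,gb}(gt_*)=2\Lambda_m\ip{Kgt_*}{g\sigma}.
\]
These nonnegative numbers sum to zero by (\ref{avg}). Hence $t_*$ minimizes $Q_{a,b}$, and the gradient vanishes there:
\[
K\{4\Lambda_mt_*-\ip b{t_*}a\}=\ip{Kt_*}a\,b .
\]
By (\ref{cos}), the vector in braces is $\ip a{t_*}b$. Thus $Kb=\kappa b$, where $\kappa\ip a{t_*}=\ip{Kt_*}a$. Substituting the definition of $t_*$ in this equation gives $\kappa=\ip{Ka}a/2$.

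This holds for every pair $x,y$ at which $b$ has opposite signs. Any two partitions of $\mathcal X$ into two nonempty sets separate a common pair of points, so $\kappa$ is the same for all $b$. The vectors $b$ span $V$, whence $K=\kappa(p)\mathrm{Id}$.

In orthonormal coordinates, the $i$th component of $u$ then depends only on the $i$th coordinate, and has derivative $\kappa(p)$. As $\dim V\geq2$, the function $\kappa$ is constant. Therefore $S(x;p)=-\kappa p(x)+k_1(x)+k_2(p)$ for some functions $k_1$ and $k_2$. The identity $E_ps=0$ finally gives $k_2(p)=\kappa\|p\|_2^2/2$, up to a constant.
\end{proof}

\subsection*{Proof of Theorem \ref{finite}}

\begin{proof}
For $\gamma=2$, a fit minimizes the Euclidean distance to $q$. With $v=p'-p$, this gives $\|v\|_2^2\leq2\ip v{q-p}\leq2\varepsilon\osc v$. If $v\neq0$, then $\|v\|_1/2\leq2\Lambda(v)\varepsilon\leq2\Lambda_m\varepsilon$, which proves (a).

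For (b), assume $\eta<1$ and take $t$, $\lambda$, $\sigma$, $\zeta$ and $c$ from the proof of Proposition \ref{constr}, with $U=V\setminus\{0\}$ and $\Lambda_0=\Lambda_m-\eta/2$. Divide every $J_e$ into $N$ equal parts. Let $\mathcal P$ consist of the uniform distribution plus $hc(\theta)$, for $\theta$ ranging over the division points, endpoints included. Two distinct points from the same arc are at total variation distance at least
\[
\Delta=h(\|t\|_1-\zeta)/(2N).
\]
The arcs are compact and disjoint, so we can fix $N$, independently of $h$, such that this holds for all pairs of distinct points. Define $h$ by $\varepsilon=h(2\lambda+\zeta)/(4N)$. Then $\Delta>2\Lambda_0\varepsilon$ by (\ref{margin}). For small $\varepsilon$, all vectors of total mass one within distance $\varepsilon$ of $\mathcal P$ are strictly positive. It remains to show that some $p\in\mathcal P$ fails to be a fit to some $q$ with $\tv(p,q)\leq\varepsilon$.

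Suppose the contrary. By strict propriety, $p$ is the only fit to itself. Since the expected score is linear in $q$, it follows that $p$ is the only fit whenever $\tv(p,q)<\varepsilon$. Let $p$ and $p'$ be consecutive points on arc $e$. Then $p'-p=h(g_et+v)/N$ with $v\in V$ and $\|v\|_1<\zeta$. Put $\nu=h(\lambda g_ea+v)/(2N)$, so that $\|\nu\|_1/2<\varepsilon$. With $u=-S$,
\[
\ip{u(p)-u(p')}{p+\nu}>0,\qquad\ip{u(p')-u(p)}{p'-\nu}>0 .
\]
Since $p'-p-2\nu=hg_e\sigma/N$, adding these gives $\ip{u(p')-u(p)}{g_e\sigma}>0$. Summing along each arc shows that every term of (\ref{cert}) is positive, which contradicts Lemma \ref{forces}.
\end{proof}

\subsection*{Proof of Theorem \ref{prior}}

\begin{proof}
Consider the open, permutation invariant set
\[
W=\{v\in V:\|v\|_1^2>(1-\eta/2)m\|v\|_2^2\}.
\]
The vectors (\ref{spike}) satisfy $\|t_H\|_1\geq m$ and $\|t_H\|_2^2\leq m(1+\eta/2)$, so they belong to $W$. On the segment joining a permutation of $t_1$ to its image under a transposition, we have $\|v\|_1\geq\|v\|_2^2$ and $\|v\|_1\geq m-2>(1-\eta/2)m$. These segments also lie in $W$. Hence the connected component $U$ of $W$ that contains $r=t_1$ is permutation invariant and contains every $t_H$. For $H=(\eta m)^{1/2}/2$,
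\[
\Lambda(t_H)\geq H/(1+\eta/2)>(\eta m)^{1/2}/3 .
\]
Apply Proposition \ref{constr} with $\Lambda_0=(\eta m)^{1/2}/3$, and consider any model $p_\theta=p+hc(\theta)$, $\theta\in[0,L]$, whose probabilities are all at least $(1-\eta/2)/m$. Such a model is obtained with $p$ uniform and $h$ small. Then (\ref{trade}) follows from (\ref{eff}).

In this model $I\leq m\|\dot p_\theta\|_2^2/(1-\eta/2)$ and $\dot p_\theta\in W$. Therefore $E_\theta|z_\theta|=\|\dot p_\theta\|_1I^{-1/2}\geq1-\eta/2$, and
\[
E_\theta(z_\theta-\chi_\theta)^2\leq E_\theta(|z_\theta|-1)^2=2-2E_\theta|z_\theta|\leq\eta .
\]
The best linear prediction of $z_\theta$ from $\chi_\theta$ thus has mean squared error at most $\eta$, so their squared correlation is at least $1-\eta$. Moreover, $\chi_\theta$ has standard deviation at least $1-\eta^{1/2}$ and range at most $2$. This proves (a), with the claims on Huber's function.

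For (b), let $m_1<m_2<\cdots$ be powers of two larger than $4/\eta$. Let $c_j$ and $L_j$ be the corresponding curves and lengths, translated so that $c_j(0)=0$. Regard a vector of length $m_j$ as a step function on $m_j$ equal cells of $[0,1)$. The vector $r$ then represents the same function for every $j$. Starting from $\theta_1=0$ and the density $q_0=1$, define
\[
q_\theta=q_{\theta_j}+h_jc_j\{(\theta-\theta_j)/h_j\},\qquad\theta_j\leq\theta\leq\theta_{j+1}=\theta_j+h_jL_j .
\]
The pieces join smoothly, since the velocity is $r$ on both sides of each junction.

Choose the numbers $h_j>0$ inductively, so small that $h_j\sup_{[0,L_j]}\|c_j\|_\infty\leq2^{-j}\eta/2$ and the curve is injective on $[0,\theta_{j+1}]$. The second requirement can be met. Indeed, the part already constructed ends with a straight stretch contained in the incoming ray of the new, rescaled curve, which the new piece meets only at the junction. The rest of that part is at a positive distance from $q_{\theta_j}$, and is avoided when $h_j$ is small. We obtain a histogram model on $[0,\sup_j\theta_j)$ with $q_\theta\geq1-\eta/2$. On the $j$th piece its cell probabilities form a model of the kind considered in (a), up to reparametrization. The claims on Huber's function follow.

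Finally, let $S$ be regular for this model, with $B_S\leq B$. On the $j$th piece, average $S(\cdot\,;\theta)$ over each of the $m_j$ cells. This preserves all expected scores within the piece, and so gives a regular rule on $m_j$ points with the same $K$. Its influence function is the cell average of $\psi$, and has no larger range. Hence $R_S(\theta)>(\eta m_j)^{1/2}/3$ at some $\theta$ in the piece. At that point $G/I\leq9B^2/(\eta m_j)$ by (\ref{eff}), and we let $j\to\infty$.
\end{proof}

\section*{References}

\begin{description}
\item Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. {\em Biometrika}, {\bf 85}, 549--559.
\item Bissiri, P.G., Holmes, C.C., Walker, S.G. (2016). A general framework for updating belief distributions. {\em J.\ Roy.\ Statist.\ Soc.} B, {\bf 78}, 1103--1130.
\item Brier, G.W. (1950). Verification of forecasts expressed in terms of probability. {\em Mon.\ Weather Rev.}, {\bf 78}, 1--3.
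\item Buzano, M.L. (1974). Generalizzazione della diseguaglianza di Cauchy-Schwarz. {\em Rend.\ Sem.\ Mat.\ Univ.\ Politec.\ Torino}, {\bf 31}, 405--409.
\item Chen, S., Koehler, F., Moitra, A., Yau, M. (2020). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.
\item Connelly, R., Demaine, E.D., Rote, G. (2003). Straightening polygonal arcs and convexifying polygonal cycles. {\em Discrete Comput.\ Geom.}, {\bf 30}, 205--239.
\item Dawid, A.P., Musio, M., Ventura, L. (2016). Minimum scoring rule inference. {\em Scand.\ J.\ Statist.}, {\bf 43}, 123--138.
\item de Boor, C., H\"ollig, K., Riemenschneider, S. (1993). {\em Box Splines}. Springer, New York.
\item Dimitriadis, T., Fissler, T., Ziegel, J. (2022). The efficiency gap. arXiv:2010.14146.
\item Donoho, D.L., Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. {\em Ann.\ Statist.}, {\bf 16}, 552--586.
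\item Ghosh, A., Basu, A. (2016). Robust Bayes estimation using the density power divergence. {\em Ann.\ Inst.\ Statist.\ Math.}, {\bf 68}, 413--437.
\item Giummol\`e, F., Mameli, V., Ruli, E., Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. {\em TEST}, {\bf 28}, 728--755. arXiv:1711.10819.
\item Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J., Stahel, W.A. (1986). {\em Robust Statistics: The Approach Based on Influence Functions}. Wiley, New York.
\item He, X., Simpson, D.G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. {\em Ann.\ Statist.}, {\bf 21}, 314--337.
\item Huber, P.J. (1964). Robust estimation of a location parameter. {\em Ann.\ Math.\ Statist.}, {\bf 35}, 73--101.
\item Marusic, J., Avella Medina, M., Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.
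\item Osband, K.H. (1985). {\em Providing Incentives for Better Cost Forecasting}. Ph.D.\ thesis, University of California, Berkeley.
\item Rudin, W. (1962). Projections on invariant subspaces. {\em Proc.\ Amer.\ Math.\ Soc.}, {\bf 13}, 429--432.
\item Savage, L.J. (1971). Elicitation of personal probabilities and expectations. {\em J.\ Amer.\ Statist.\ Assoc.}, {\bf 66}, 783--801.
\item Steinwart, I., Pasin, C., Williamson, R., Zhang, S. (2014). Elicitation and identification of properties. In: {\em Proceedings of the 27th Conference on Learning Theory}, 482--526.
\item Tsallis, C. (1988). Possible generalization of Boltzmann-Gibbs statistics. {\em J.\ Statist.\ Physics}, {\bf 52}, 479--487.
\item Whitney, H. (1936). Differentiable manifolds. {\em Ann.\ Math.}, {\bf 37}, 645--680.
\end{description}

\end{document}
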